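# The Optimal Cost of Subsampling in Bayesian Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a large data set must be stored or read to produce one draw from a logistic regression posterior, without assuming that the posterior is nearly Gaussian. Let $R$ bound the prior standard deviation of the log odds, and let $\epsilon$ be the total variation error. We first prove that any method combining a precomputed summary with weighted random subsampling has worst-case cost at least $\exp\{R^2/2+R\sqrt{2\log(1/\epsilon)}\}$, up to lower-order terms in the exponent. We then give a sampler that attains both terms, with their constants, on every data set. Its running time per draw does not depend on the data size $N$. In polylogarithmic dimension and at small constant error, it follows that subsampling saves a power of $N$ below $R=\sqrt{2\log N}$ and cannot do so above it. For logistic regression, this answers the challenge of Bardenet, Doucet and Holmes by locating the boundary of what subsampling can achieve outside the Bernstein–von Mises regime.

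## 1 Introduction

Posterior sampling is expensive on large data sets because a standard Markov chain reads all $N$ records at every step. Two remedies are common. One reads a random subsample at each step (Welling and Teh, 2011; Korattikara et al., 2014; Maclaurin and Adams, 2014; Bierkens et al., 2019; Cornish et al., 2019; Zhang et al., 2020; Prado et al., 2024). The other replaces the data by a short summary, such as a coreset or a polynomial (Huggins et al., 2016, 2017; Campbell, 2024). Bardenet et al. (2017) observed that their subsampling methods performed well only when the Bernstein–von Mises approximation was already excellent. They posed the remaining case as an open challenge.

We study this question for logistic regression with arbitrary covariates and labels. The strongest positive results we know of rely on concentration. Control variates give a cost per step that does not grow with $N$ when the posterior contracts at rate $N^{-1/2}$ (Cornish et al., 2019; Prado et al., 2024). The polylogarithmic cost per draw of Lee et al. (2019) assumes similar contraction. Sen et al. (2020) design importance-weighted samplers for imbalanced data, but do not give a bound for all data sets.

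The negative results cover particular families of algorithms. Johndrow et al. (2020) treat chains that use a fixed collection of control variates, and note that methods based on extensive preprocessing escape much of their analysis. Zhang et al. (2020) treat exact minibatch Metropolis–Hastings, and Campbell (2024) treats coresets. To our knowledge, no matching bounds were known when preprocessing is unrestricted and a prescribed error is allowed.

The answer is governed by the function
$$K(R,t)=\exp(R^2/2+Rt),\qquad t\approx\sqrt{2\log(1/\epsilon)}.$$
We prove the following.

- A scheme that stores $S$ bits and reads $Q$ randomly drawn records needs $S+Q\ge K(R,t)/\mathrm{poly}(R,t)$ on some data set. The summary, the sampling weights and the stopping rule may be chosen freely, and computation is unlimited.
- After a pilot computation, a nonuniform subsampler with a corrected likelihood produces each draw in time $K(R,t)\,\mathrm{poly}(d,R,\log(1/\epsilon))$, where $d$ is the dimension. This holds for every data set, including separable and extremely imbalanced ones.
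- If $R^2=2\alpha\log N$, $\epsilon=N^{-\gamma}$ and $\log^4N\le d\le N^{o(1)}$, then the optimal cost is $N^{\min\{1,\,\alpha+2\sqrt{\alpha\gamma}\}+o(1)}$.

Section 2 defines the model and the cost. Section 3 gives the lower bound, and Section 4 gives the sampler. Section 5 constructs the pilot and combines the two bounds. Section 6 discusses limitations. All proofs are in the appendix.

## 2 Problem setup and subsampling schemes

The data are records $z_i=(x_i,b_i,y_i)$, $i=1,\dots,N$. Here $x_i\in\mathbb R^d$ satisfies $\|x_i\|\le R$ with $R\ge1$, $b_i\in\mathbb R$ is an offset, and $y_i\in\{0,1\}$. The model is
$$\Pr(y_i=1\mid\theta)=\frac1{1+e^{-b_i-x_i^{\mathrm T}\theta}},\qquad\theta\sim\mathcal N(0,I_d).$$
A general prior $\mathcal N(\theta_0,\Sigma)$ reduces to this form, with offsets $x_i^{\mathrm T}\theta_0$ and $R^2\ge\max_ix_i^{\mathrm T}\Sigma x_i$. The posterior is $\pi\propto e^{-F}$, where
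$$F(\theta)=\tfrac12\|\theta\|^2+\sum_{i=1}^N\ell_i(x_i^{\mathrm T}\theta),\qquad\ell_i(u)=\log(1+e^{b_i+u})-y_i(b_i+u).$$

We write $\mathrm{TV}$ for total variation distance and $\|v\|_A^2=v^{\mathrm T}Av$. Running times count arithmetic operations, elementary functions and standard random variates at unit cost.

### 2.1 Large data need not give a Gaussian posterior

Take $d=1$, $x_i=1$, $y_i=0$ and $b_i=-\log N$. The posterior density converges to a multiple of $\exp(-\theta^2/2-e^\theta)$. It neither contracts nor becomes Gaussian, although $R=1$. Minibatch rules based on uniform bounds for the derivatives of $\ell_i$ use order $N$ records to make a move of order one here.

### 2.2 Subsampling schemes and their cost

A *subsampling scheme* has three parts.

1. A map assigns to each data set one of at most $2^S$ summaries $s$.
2. Each summary determines a rate function $\nu_s(i,z)\ge0$, with $\sum_i\nu_s(i,z_i)\le1$ for every data set whose summary is $s$.
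3. A randomized sampler receives $s$. It is shown $(i,z_i)$ at the arrival times of independent Poisson processes with rates $\nu_s(i,z_i)$. It stops at a time of its choosing and outputs a point of $\mathbb R^d$.

Let $Q$ be the largest expected stopping time over all data sets. The scheme is *$\epsilon$-accurate* if, for every data set, its output law is within $\epsilon$ of $\pi$ in total variation. We write $\mathcal C(N,d,R,\epsilon)$ for the infimum of $S+Q$ over $\epsilon$-accurate schemes.

The expected number of records read is at most $Q$. Conversely, an algorithm that makes $q$ independent weighted draws on average has $Q\le2q$, once its weights are scaled to have sum in $[1/2,1]$. Accuracy is required with the summary held fixed. Thus repeated runs give independent draws, and storing one posterior draw is not a solution. Randomized preprocessing is covered by fixing a successful outcome.

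With stored numbers written to finite precision, the class contains coresets and other compressed approximations, for which $Q=0$. It also contains chains that thin draws from a fixed weighted distribution. Examples are stochastic gradient Langevin dynamics with control variates, the subsampled zig-zag process, and the minibatch steps of Cornish et al. (2019), Zhang et al. (2020) and Prado et al. (2024). For a chain, all reads before the output are counted.

## 3 A lower bound for every scheme

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $R\ge1$, $t\ge0$, $a=R+t\ge C$ and $K=K(R,t)$. Let $k$ be an integer with $1\le k\le ae^{t^2/2}$, and suppose that*
$$N\ge kK,\qquad d\ge Cka^6,\qquad\epsilon\le cka^{-1}e^{-t^2/2}.$$

*(i) Then $\mathcal C(N,d,R,\epsilon)\ge cka^{-4}K$.*

*(ii) Suppose instead that the sampler reads records at adaptively chosen positions, at most $Q$ of them in expectation. Then $\epsilon$-accuracy requires $(S+1)(Q+1)\ge cK$.*

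The basic choice is $k=\lfloor a\rfloor$. It covers every $\epsilon\le(c/2)e^{-t^2/2}$, in dimension polynomial in $R+t$. Taking $t=0$ shows that a small constant error already costs $e^{R^2/2}/\mathrm{poly}(R)$. Fixing $R$ and letting $t$ grow shows that no scheme has cost polynomial in $d$ and $\log(N/\epsilon)$. Larger $k$ shows that the dimension must also enter the exponent, through a term of order $R\sqrt{\log d}$.

The hard data set has only negative labels. Each record suppresses a different halfspace of very small prior probability, much as in the random polytopes of Nazarov (2003). An accurate sampler must avoid these halfspaces while visiting many similar ones. We show that this lets it predict records that it has not read, which is possible only if the summary is long.

The device of hiding records from an algorithm with advice goes back to Yao (1990), and by itself it gives (ii). To obtain the sum $S+Q$ in (i), we use hypercontractivity to hide a fraction of order $a^{-2}$ of all records. Related arguments about random erasures appear in coding theory (Kudekar et al., 2017).

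## 4 A matching sampler based on a corrected likelihood

Fix $\epsilon\in(0,1/2)$ and put
$$L=\log\frac8\epsilon,\quad B=2d+2L,\quad\rho^2=4RB^2,\quad t=\Big(2\log\frac{2400R^5B^2d}{\epsilon}\Big)^{1/2},\quad K=K(R,t).\tag{1}$$

### 4.1 Nonuniform clipping

Given a pilot point $\hat\theta$, write $v=\theta-\hat\theta$ and $u_i=x_i^{\mathrm T}v$. Define
$$D_i(u)=\ell_i(x_i^{\mathrm T}\hat\theta+u)-\ell_i(x_i^{\mathrm T}\hat\theta)-\ell_i'(x_i^{\mathrm T}\hat\theta)u,\qquad U(v)=\tfrac12\|v\|^2+\sum_iD_i(u_i).$$
Let $\pi_0\propto e^{-U}$, with expectation $\mathbb E_0$. This is the posterior of $v$ when $\hat\theta$ is the exact mode. Set
$$w_i=D_i''(0),\quad H=I_d+\sum_iw_ix_ix_i^{\mathrm T},\quad h_i(u)=w_i+|D_i'(u)|,\quad m_i=\mathbb E_0h_i(u_i).$$
Thus $m_i$ is the fitted variance of $y_i$ plus the mean absolute change in its fitted probability.

The sampler also uses a matrix $\hat H$ and numbers $\hat m_i$. Put $\tau_i=x_i^{\mathrm T}\hat H^{-1}x_i$.

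**Assumption 1.** $\|\nabla F(\hat\theta)\|\le\epsilon/4$ and $H\preceq\hat H\preceq2H$.

**Assumption 2.** $\hat m_i\ge m_i$ for all $i$, and $\sum_i\tau_i\hat m_i\le220R^2d$.

These assumptions concern only the pilot. Section 5 shows how to meet them for every data set.

We clip the derivative of each term at its own level $c_i=3K\hat m_i$:
$$\tilde D_i(u)=\int_0^u\max[-c_i,\min\{D_i'(r),c_i\}]\,dr,\qquad\tilde U(v)=\tfrac12\|v\|^2+\sum_i\tilde D_i(u_i).$$
The function $\tilde D_i$ is convex. It equals $D_i$ on an explicit interval and is affine on either side of that interval. Let $\tilde\pi\propto e^{-\tilde U}$ on the ellipsoid $\mathcal E=\{v:\|v\|_{\hat H}\le\rho\}$.

**Theorem 2.** *Under Assumptions 1 and 2, the law $\tilde\pi$ is within $\epsilon/2$ of the posterior law of $\theta-\hat\theta$ in total variation.*

A typical posterior draw may have many clipped terms. Requiring that no term be clipped would call for a union bound over the records, which would put $\log N$ inside $t$. The proof instead bounds the total effect of clipping. It then uses isoperimetry to show that little mass escapes into the region where that effect is large.

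### 4.2 Likelihood correction and its analysis

Records with $x_i=0$ play no role and are dropped. Give the others the rates
$$\lambda_i=9d\rho^2\tau_ic_i,\qquad\text{so that}\qquad\sum_i\lambda_i\le\Lambda:=6000R^2d^2\rho^2K.\tag{2}$$

Inverse probability weighting would leave a random error in the potential. We use the exact conditional law given the subsample instead. Pilot-based selection followed by a likelihood correction is the principle used for point estimation by Fithian and Hastie (2014) and Wang et al. (2021). The correction used here is the Poisson augmentation of Zhang and De Sa (2019).

**Algorithm 1 (one posterior draw).** Start from $v=0$, and repeat the following steps $T=\lceil\log_2(4/\epsilon)\rceil$ times.

1. Draw $\mathrm{Poisson}(\lambda_i)$ copies of each record $i$, independently.
2. Keep each copy with probability $1-\tilde D_i(x_i^{\mathrm T}v)/\lambda_i$. Let $n_i$ be the number kept.
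3. Draw a new $v$, within total variation $\epsilon/(4T)$, from the log-concave density proportional to
$$1_{\mathcal E}(v)\,e^{-\|v\|^2/2}\prod_{i:n_i>0}\{1-\tilde D_i(x_i^{\mathrm T}v)/\lambda_i\}^{n_i}.\tag{3}$$

Output $\hat\theta+v$.

Step 1 is carried out by drawing a Poisson total and then using an alias table. This table and the values $(c_i,\lambda_i)$ are computed once.

**Theorem 3.** *Under Assumptions 1 and 2, the output of Algorithm 1 is within $\epsilon$ of $\pi$ in total variation. The expected number of records read is at most*
$$T\Lambda=O\{R^3d^2(d+L)^2L\,K\},$$
*and the expected running time is $K\,\mathrm{poly}(d,R,L)$.*

Neither bound involves $N$. It also matters that they are linear in $K$. The general analysis of Poisson augmentation uses a batch that is quadratic in the sum of the bounds on the individual terms, which would double our exponent. We use convexity to show that the subsample is nearly independent of $v$ at the smaller batch size (2).

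**Remark 1.** The proofs of Theorems 2 and 3 use the logistic form only through $\ell_i''>0$ and $|\ell_i'''|\le\ell_i''$, the self-concordance property of Bach (2010). They therefore also apply to Poisson regression.

## 5 The pilot and the threshold

### 5.1 Computing the pilot

Fix a failure probability $\delta\in(0,1)$. After computing $\hat\theta$ and $\hat H$, use the full data to draw $J=\lceil11K\log(3N/\delta)\rceil$ independent points, each within total variation $\delta/(3J)$ of $\pi_0$. Round their coordinates to multiples of $1/(R\sqrt d)$, call the results $v^{(1)},\dots,v^{(J)}$, and set
$$\hat m_i=\frac8J\sum_{j=1}^Jh_i(x_i^{\mathrm T}v^{(j)}).\tag{4}$$

**Theorem 4.** *For every data set, this construction satisfies Assumptions 1 and 2 with probability at least $1-\delta$. It takes time $NK\,\mathrm{poly}\{d,R,\log(N/(\epsilon\delta))\}$. Together with Algorithm 1 it defines a subsampling scheme, and*
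$$\mathcal C(N,d,R,\epsilon)\le K\,\mathrm{poly}\{d,R,\log(N/\epsilon)\}.$$

Up to the polynomial factors, $M$ independent draws therefore take total time $(N+M)K$, compared with $NM$ for a full-data sampler.

### 5.2 The optimal exponent

**Theorem 5.** *Fix $\alpha>0$ and $\gamma\ge0$, and let $c$ be as in Theorem 1. Let $N\to\infty$ with*
$$R^2=2\alpha\log N,\qquad\epsilon=N^{-\gamma+o(1)}\le c/2,\qquad\log^4N\le d\le N^{o(1)}.$$
*Then*
$$\mathcal C(N,d,R,\epsilon)=N^{\min\{1,\ \alpha+2\sqrt{\alpha\gamma}\}+o(1)}.$$

At small constant error the exponent is $\min(1,\alpha)$, so the threshold is $R=\sqrt{2\log N}$. This is the freezing point of the random energy model (Derrida, 1981), beyond which a sum of $N$ log-normal terms is dominated by its largest few terms. Likewise, $e^{R^2/2}$ is the sample size that importance sampling needs for a Gaussian shift of length $R$ (Chatterjee and Diaconis, 2018). Theorem 5 shows that no data set is harder than this Gaussian calculation suggests, and that no summary or choice of weights improves on it in the worst case.

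## 6 Conclusions and limitations

We have found the worst-case exponent of subsampling for Bayesian logistic regression. A Gaussian limit is not needed for a cost per draw that is independent of $N$. The prior spread of the log odds and the required accuracy determine the exponent.

The results have four limitations.

1. The bounds differ by polynomial factors, both outside the exponential and inside the logarithm that defines $t$. We have not determined the exact dependence on $d$. The constants are not tuned, and we report no experiments.
2. The sharp lower bound concerns randomly drawn records. With adaptive access we prove only the product bound in Theorem 1(ii). Neither part excludes a search index whose size is comparable to $N$.
3. The pilot costs about $NK$. It is nearly linear when $K=N^{o(1)}$, and otherwise pays off only when more than about $K$ draws are needed.
4. The prior is Gaussian and the likelihood is log-concave. Multimodal posteriors are not covered.

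---

# Proofs

We use three published results.

**Fact A** (Bonami, 1970). Let $\omega,\omega'$ be uniform on $\{0,1\}^n$, with independent coordinate pairs of correlation $\varrho\in[0,1]$. Then $\mathbb Ef(\omega)f(\omega')\le(\mathbb E|f|^{1+\varrho})^{2/(1+\varrho)}$.

**Fact B** (see Bobkov and Ledoux, 2000). Let $\mu\propto e^{-V}$ on a convex set, where $V-\|\cdot\|^2/2$ is convex. Then $\mathrm{Var}_\mu f\le\mathbb E_\mu\|\nabla f\|^2$ and $\mathrm{Ent}_\mu(f^2)\le2\mathbb E_\mu\|\nabla f\|^2$ for locally Lipschitz $f$.

**Fact C** (Lovász and Vempala, 2006, 2007). Let $V$ be convex on the centered ball of radius $\rho$ in $\mathbb R^d$, with $V\ge V(0)=0$. Suppose that $V\le1$ on the centered ball of radius $r\le\rho$. Then one can sample from the density proportional to $e^{-V}$ within total variation $\xi$, using $\mathrm{poly}\{d,\rho/r,\log(1/\xi)\}$ operations and evaluations of $V$.

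## S.1 Proof of Theorem 1

The notation introduced in this section is local to it. Fix $\eta=10^{-6}$, and let $\beta$ be the probability that a standard normal variable exceeds $a$. Since $R\ge1$, we have $K\ge e^{a/2}$. By taking $C$ large we may therefore assume that $a\ge4$ and that $K/a^4$ exceeds any required constant.

The usual Gaussian tail bounds give
$$\frac{e^{-t^2/2}}{6a}\le K\beta\le\frac{e^{-t^2/2}}{2a},\qquad\log(2/\beta)\le a^2.$$
In particular, $kK\beta\le1/2$. Put
$$m=\Big\lfloor\frac1{100k\beta}\Big\rfloor,\qquad n=\lfloor\eta^2K\rfloor,\qquad M=km,\qquad N_0=kn.$$
Then $m\ge K/100$ and $n\ge\eta^2K/2$. For $c\le\eta^3/12$ we obtain
$$\tfrac1{200}\le M\beta\le\tfrac1{100},\qquad n/m\le\eta,\qquad\epsilon\le\eta N_0\beta\le\eta.\tag{S.1}$$

**The data.** There are $m$ unit vectors in dimension $\lceil6a^6\rceil$ whose pairwise inner products are at most $a^{-2}$ in absolute value. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $m\le e^{a^2}$. Place a copy of this family in each of $k$ orthogonal blocks of coordinates. Call the resulting directions $e_1,\dots,e_M$, and write $\xi_j=e_j^{\mathrm T}\theta$.

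Assign $n$ of the indices $i\le N_0$ to each block. Let $Z_1,\dots,Z_{N_0}$ be independent, with $Z_i$ uniform on the directions of its block. Set
$$x_i=Re_{Z_i},\qquad b_i=-Ra+\log(1/\eta),\qquad y_i=0.$$
The other $N-N_0$ records are fixed and have $x_i=0$. A direction is *used* if it equals some $Z_i$. Define the halfspaces $C_j=\{\xi_j\ge a\}$ and the disjoint sets $V_j=C_j\setminus\bigcup_{l\ne j}C_l$.

**The posterior.** We claim that, for every $Z$,
$$\pi(V_j)\le2\eta\beta\ \text{ if $j$ is used},\qquad\pi(V_j)\ge0.9\beta\ \text{ otherwise}.\tag{S.2}$$
In proving this, $\Pr$ and $\mathbb E$ refer to the prior.

The posterior is a product over blocks. The likelihood $\mathcal L$ of one block satisfies
$$1\ge\mathcal L=\prod_i\{1+\eta^{-1}e^{R(\xi_{Z_i}-a)}\}^{-1}\ge1-\eta^{-1}\sum_ie^{R(\xi_{Z_i}-a)}.$$
Since $\mathbb Ee^{R(\xi_j-a)}=1/K$, we have $\mathbb E\mathcal L\ge1-\eta\ge1/2$. Thus the posterior of a block has density at most $2\mathcal L\le2$ relative to its prior. If $j$ is used, then $\mathcal L\le\eta$ on $C_j$. This proves the first claim.

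Now let $l\ne j$ lie in the same block. Given $C_j$, the overshoot $\xi_j-a$ is stochastically dominated by an exponential variable of rate $a$. Since $R|e_j^{\mathrm T}e_l|\le1/a$,
$$\mathbb E\{e^{R(\xi_l-a)}\mid C_j\}\le K^{-1}\mathbb E(e^{\xi_j/a}\mid C_j)\le\frac{e}{K(1-a^{-2})}\le\frac3K.$$
The covariance matrix of $(\xi_j,\xi_l)$ has eigenvalues at most $q=1+a^{-2}$ and determinant at least $1-a^{-4}$. Using $e^{-a^2/2}/(a\sqrt{2\pi})\le q\beta$, we get
$$\Pr(C_j\cap C_l)\le\frac{\big(\int_a^\infty e^{-x^2/(2q)}dx\big)^2}{2\pi\sqrt{1-a^{-4}}}\le\frac{eq^4\beta^2}{\sqrt{1-a^{-4}}}\le4\beta^2.$$

Let $j$ be unused. The posterior probability of lying in $C_j$ and in no other halfspace of the same block is at least
$$\mathbb E\Big[1_{C_j}\Big(\mathcal L-\sum_{l\ne j}1_{C_l}\Big)\Big]\ge\beta(1-3\eta-4m\beta)\ge0.95\beta,$$
where $l$ runs over that block. Independently, all halfspaces of the other blocks are avoided with posterior probability at least $1-2M\beta\ge0.98$. This proves (S.2).

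**Predicting hidden records.** Let $\mathcal H$ contain each $i\le N_0$ with probability $\zeta$, independently of each other and of $Z$, where $\zeta n\ge1$. Let $\bar s$ be a function of $Z$ taking at most $e^{S'}$ values. Let $\mathcal A\subseteq\{1,\dots,M\}$ be a list determined by $\bar s$, $\mathcal H$ and $(Z_i)_{i\notin\mathcal H}$. We show that the two conditions
$$\mathbb E|\mathcal A|\le1013\eta M,\qquad\mathbb E\#\{i\in\mathcal H:Z_i\notin\mathcal A\}\le25\eta\zeta N_0\tag{S.3}$$
imply
$$S'\ge\zeta N_0/2.\tag{S.4}$$

For each fixed value $\sigma$ of $\bar s$, let $\mathcal A_\sigma$ be the corresponding list. Take it to be empty if $\sigma$ is inconsistent with the visible records. Let $p_{i,\sigma}$ be the fraction of the directions in the block of $i$ that lie in $\mathcal A_\sigma$, and put
$$X_\sigma=\sum_{i\in\mathcal H}\big(1\{Z_i\in\mathcal A_\sigma\}-2p_{i,\sigma}\big).$$
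Given $\mathcal H$ and the visible records, the hidden $Z_i$ are independent and uniform. Since $\{1+(e-1)p\}e^{-2p}\le1$, we have $\mathbb Ee^{X_\sigma}\le1$. Hence
$$\mathbb EX_{\bar s}\le\log\mathbb E\sum_\sigma e^{X_\sigma}\le S'.$$

The number of hidden indices in one block has second moment at most $2\zeta^2n^2$. The Cauchy–Schwarz inequality, applied to the expectation and the sum over blocks, gives
$$\mathbb E\sum_{i\in\mathcal H}p_{i,\bar s}\le(2k\zeta^2n^2)^{1/2}(\mathbb E|\mathcal A|/m)^{1/2}=\zeta N_0(2\mathbb E|\mathcal A|/M)^{1/2}.$$
Under (S.3), therefore, $\mathbb EX_{\bar s}\ge\zeta N_0(1-25\eta-2\sqrt{2026\eta})\ge\zeta N_0/2$. This proves (S.4). It remains to build such a list from an accurate sampler.

**Part (i).** Abort the sampler at time $Q_0=(Q+1)/\eta$ if it has not stopped. This happens with probability at most $\eta$. For fixed $Z$, let $\mu_j$ be the probability that it is not aborted and outputs a point of $V_j$. Accuracy, (S.1) and (S.2) give
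$$\sum_{j\text{ used}}\mu_j\le3\eta N_0\beta,\qquad\sum_j\{\pi(V_j)-\mu_j\}_+\le2\eta.\tag{S.5}$$
Each unused direction with $\mu_j<\beta/2$ contributes at least $0.4\beta$ to the second sum. Hence at most $N_0+5\eta/\beta\le1001\eta M$ directions have $\mu_j<\beta/2$.

Call $i\le N_0$ *heavy* if $\nu_s(i,z_i)Q_0>\log2$. There are at most $2Q_0$ heavy indices. Let $\bar s$ consist of $s$ and all heavy pairs $(i,Z_i)$. Since $N_0m+1\le\beta^{-2}$, we may take
$$S'=S+4a^2Q_0.$$

An index that is not heavy arrives before time $Q_0$ with probability $r_i\le1/2$. Its arrivals can be generated from a fair bit $\omega_i$ as follows. If $\omega_i=0$, there are none. If $\omega_i=1$, then with probability $2r_i$ draw its Poisson process on $[0,Q_0]$ conditioned to be nonempty, and otherwise draw no arrivals. Heavy records and fixed records can be simulated from $\bar s$ alone.

Thus $\mu_j=\mathbb Ef_j(\omega)$, where $f_j(\omega)\in[0,1]$ is the conditional probability of an output in $V_j$. The value $f_j(\omega)$ depends on $Z$ only through $\bar s$ and the records with $\omega_i=1$.

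Take $\zeta=\eta/a^2$, so that $\zeta n\ge1$. Couple $\omega$ to $\mathcal H$ by setting $\omega_i=0$ for $i\in\mathcal H$, and $\omega_i=1$ with probability $1/\{2(1-\zeta)\}$ otherwise. Then $\omega$ is uniform. With $Z$ fixed, define
$$g_j=\mathbb E\{f_j(\omega)\mid\mathcal H\},\qquad\mathcal A=\{j:g_j<\beta/4\}.$$
This list is determined by $\bar s$, $\mathcal H$ and the visible records.

Two copies of $\omega$ that are conditionally independent given $\mathcal H$ have coordinate correlation $\varrho=\zeta/(1-\zeta)$. Fact A and $0\le f_j\le1$ give $\mathbb Eg_j^2\le\mu_j^{2(1-\zeta)}$. If $\mu_j\ge\beta/2$, it follows that
$$\mathrm{Var}(g_j)/\mu_j^2\le(2/\beta)^{2\zeta}-1\le e^{2\eta}-1\le3\eta.$$
By Chebyshev's inequality, such a direction lies in $\mathcal A$ with probability at most $12\eta$. This proves the first condition in (S.3).

Given $i\in\mathcal H$, the vector $\omega$ is uniform conditioned on $\omega_i=0$. Hence $\mathbb E(g_j\mid i\in\mathcal H)\le2\mu_j$, and Markov's inequality gives
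$$\Pr(i\in\mathcal H,\ Z_i\notin\mathcal A\mid Z)\le8\zeta\mu_{Z_i}/\beta.\tag{S.6}$$
Sum (S.6) over the first occurrences of the used directions. By (S.5), the total is at most $24\eta\zeta N_0$. The expected number of repeated occurrences is at most $N_0n/m\le\eta N_0$, and each is hidden with probability $\zeta$. This proves the second condition in (S.3).

Now (S.4) yields
$$S+4a^2(Q+1)/\eta\ge\eta^3kK/(4a^2).$$
Since $K/a^4$ is large, part (i) follows.

**Part (ii).** Take $\bar s=s$ and $\zeta=\eta/(Q+1)$. If $\zeta n<1$, then $Q+1>\eta n$ and we are done.

Otherwise, let $\mu_j$ be the probability of an output in $V_j$. Let $g_j$ be the probability, given $\mathcal H$, of such an output with no position of $\mathcal H$ read. Then $g_j$ is determined by $s$, $\mathcal H$ and the visible records. Moreover,
$$g_j\le\mu_j,\qquad\mathbb E\sum_j(\mu_j-g_j)\le\zeta Q\le\eta.$$
Thus $\mathbb E\sum_j\{\pi(V_j)-g_j\}_+\le2\eta$, and the list $\mathcal A=\{j:g_j<\beta/4\}$ has expected size at most $1001\eta M$. The first bound in (S.5) still holds, and (S.6) follows from $g_j\le\mu_j$. Hence (S.3) holds, and (S.4) gives $S(Q+1)\ge\eta N_0/2$. ∎

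## S.2 Proof of Theorem 2

**Bounds for one record.** We drop the index $i$ and take $u\ge0$; the case $u\le0$ follows by reflection. From $|D'''|\le D''$ we obtain
$$we^{-u}\le D''(u)\le w+D'(u)=h(u).$$
Hence $0\le h'\le h$, so $h$ is nondecreasing on $[0,\infty)$ and $\log h$ is 1-Lipschitz. Integrating twice gives
$$\frac{wu^2}{2+|u|}\le w(e^{-|u|}+|u|-1)\le D(u)\le\frac{u^2h(u)}2.\tag{S.7}$$

Also $D'(u)\le\int_0^uh=wu+D(u)\le w+2D(u)$, so $h\le2w+2D$. Assumption 1 gives $\tau_i\le R^2$ and $\sum_iw_i\tau_i\le d$. Therefore, for every $v$,
$$\sum_i\tau_ih_i(u_i)\le2d+2R^2U(v).\tag{S.8}$$

**Localization.** Let $V$ be convex on a convex set containing $0$, with $V(0)=0$. Since $V(v)/2\ge V(v/2)$, a change of variables shows that the law proportional to $e^{-V}$ satisfies
$$\mathbb Ee^{V/2}\le2^d.\tag{S.9}$$
It follows that $\mathbb E_0U\le2d$ and $\pi_0(U>B)\le\epsilon/8$. By (S.8), we also have $\sum_i\tau_im_i\le6R^2d$.

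If $U(v)\le B$, then $\|v\|\le\sqrt{2B}$, and (S.7) gives
$$\|v\|_{\hat H}^2\le2\|v\|_H^2\le2B(2+R\sqrt{2B})\le\rho^2.\tag{S.10}$$
Thus $\pi_0$ conditioned on $\mathcal E$, which we denote by $\pi_{\mathcal E}$, is within $\epsilon/8$ of $\pi_0$.

The posterior of $v$ has density proportional to $\exp\{-\nabla F(\hat\theta)^{\mathrm T}v\}$ relative to $\pi_0$. By Fact B, its relative entropy is at most $\|\nabla F(\hat\theta)\|^2/2$. By Pinsker's inequality it is within $\epsilon/8$ of $\pi_0$. It remains to prove that $\mathrm{TV}(\pi_{\mathcal E},\tilde\pi)\le\epsilon/4$.

**The clipped mass.** The function $f(v)=\log h_i(x_i^{\mathrm T}v)$ is $R$-Lipschitz. Herbst's argument and Fact B give
$$\frac d{dp}\Big(\frac1p\log\mathbb E_0e^{pf}\Big)=\frac{\mathrm{Ent}_{\pi_0}(e^{pf})}{p^2\,\mathbb E_0e^{pf}}\le\frac{R^2}2.$$
Integrating from $1$ to $p$ yields $\mathbb E_0(h_i/m_i)^p\le e^{p(p-1)R^2/2}$. With $p=1+t/R$,
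$$\mathbb E_0\big[h_i1\{h_i>Km_i\}\big]\le m_iK^{1-p}e^{p(p-1)R^2/2}=m_ie^{-t^2/2}.\tag{S.11}$$

Define
$$W(v)=\rho^2\sum_i\tau_ih_i(u_i)1\{h_i(u_i)>Km_i\},\qquad\kappa=\mathbb E_{\pi_{\mathcal E}}W.$$
Since $\pi_0(\mathcal E)\ge1/2$, we have $\kappa\le12\rho^2R^2d\,e^{-t^2/2}$. The choice of $t$ in (1) gives
$$12R^2\kappa\le576R^5B^2d\,e^{-t^2/2}\le\epsilon/4.\tag{S.12}$$

Put $G=U-\tilde U\ge0$. We have $\tilde D_i(u)=D_i(u)$ whenever $h_i(u)\le c_i$, and $u_i^2\le\tau_i\rho^2$ on $\mathcal E$. By (S.7), for $v\in\mathcal E$,
$$G(v)\le\frac{\rho^2}2\sum_i\tau_ih_i(u_i)1\{h_i(u_i)>c_i\}\le\frac{W(v)}2.\tag{S.13}$$

**Comparison of the two laws.** Let
$$A=\{v\in\mathcal E:W(v)\le1/2\},\qquad A^+=\{v\in\mathcal E:\mathrm{dist}(v,A)<1/R\}.$$
By Markov's inequality, $\pi_{\mathcal E}(A)\ge1-2\kappa\ge1/2$.

For $v\in A^+$, choose $v'\in A$ within distance $1/R$. Then $h_i(x_i^{\mathrm T}v)\le e\,h_i(x_i^{\mathrm T}v')$. Since $c_i\ge eKm_i$, every term counted in the middle of (S.13) at $v$ is also counted in $W(v')$. Hence $G(v)\le eW(v')/2<1$ on $A^+$.

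Apply the variance bound of Fact B to $\tilde\pi$ and the function $\{1-R\,\mathrm{dist}(v,A)\}_+$. This function is $R$-Lipschitz, equals one on $A$, and vanishes outside $A^+$. We get
$$\tilde\pi(A)\,\tilde\pi(\mathcal E\setminus A^+)\le R^2\tilde\pi(A^+\setminus A).$$
Write $d\tilde\pi=\mathcal Z^{-1}e^Gd\pi_{\mathcal E}$, where $\mathcal Z\ge1$. Since $0\le G<1$ on $A^+$,
$$\tilde\pi(\mathcal E\setminus A^+)\le R^2\,\frac{e\,\pi_{\mathcal E}(\mathcal E\setminus A)}{\pi_{\mathcal E}(A)}\le11R^2\kappa.$$
Finally, $e^G-1\le2G\le W$ on $A^+$, so
$$\mathrm{TV}(\tilde\pi,\pi_{\mathcal E})=\int(\mathcal Z^{-1}e^G-1)_+\,d\pi_{\mathcal E}\le\tilde\pi(\mathcal E\setminus A^+)+\kappa\le12R^2\kappa.$$
By (S.12), this is at most $\epsilon/4$. ∎

## S.3 Proof of Theorem 3

Where the derivative is not clipped, $\tilde D_i''=D_i''\le h_i\le w_i+c_i\le2c_i$. Elsewhere $\tilde D_i''=0$. Hence on $\mathcal E$,
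$$0\le\tilde D_i(u_i)\le c_iu_i^2\le c_i\tau_i\rho^2=\lambda_i/(9d).\tag{S.14}$$
In particular, the probabilities in Step 2 are valid.

Given $v$, the counts $n_i$ are independent Poisson variables with means $\lambda_i-\tilde D_i(u_i)$. Call their joint law $P_v$. In the product $\tilde\pi(v)P_v(n)$, the factors $e^{\pm\tilde D_i}$ cancel. Therefore (3) is the conditional law of $v$ given $n$.

**Convergence.** Suppose first that Step 3 is exact. The algorithm is then a two-block Gibbs sampler, whose rate is governed by the maximal correlation between its blocks (Liu et al., 1994). We bound this correlation directly.

For $v,v'\in\mathcal E$, write $u_i'=x_i^{\mathrm T}v'$. Summing the Poisson probabilities gives
$$\sum_n\frac{P_v(n)^2}{P_{v'}(n)}=\exp\Big[\sum_i\frac{\{\tilde D_i(u_i)-\tilde D_i(u_i')\}^2}{\lambda_i-\tilde D_i(u_i')}\Big]\le\exp\Big\{\frac{\tilde U(v)+\tilde U(v')}{8d}\Big\}.$$
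The inequality uses (S.14) and $(x-y)^2\le x^2+y^2$ for $x,y\ge0$.

By (S.9) and Jensen's inequality, $\mathbb E_{\tilde\pi}e^{\tilde U/(8d)}\le2^{1/4}$. Let $\bar P=\int P_v\,d\tilde\pi(v)$. Convexity of $x\mapsto1/x$ now gives
$$1+\chi^2(P_v\|\bar P)\le2^{1/4}e^{\tilde U(v)/(8d)}.$$
Consequently,
$$\chi^2(P_0\|\bar P)\le1,\qquad\int\chi^2(P_v\|\bar P)\,d\tilde\pi(v)\le\sqrt2-1<\tfrac12.\tag{S.15}$$

Consider the operator $\mathcal Tf(v)=\sum_nP_v(n)f(n)$, from the mean-zero functions in $L^2(\bar P)$ to those in $L^2(\tilde\pi)$. It has kernel $P_v(n)/\bar P(n)-1$. By (S.15), its Hilbert–Schmidt norm, and hence its operator norm, is at most $2^{-1/2}$.

If $n$ has density $1+f$ relative to $\bar P$, the next $v$ has density $1+\mathcal Tf$ relative to $\tilde\pi$. The update from $v$ to $n$ acts in the same way through $\mathcal T^*$. The first $n$ has law $P_0$. After $T$ rounds, the total variation distance from $\tilde\pi$ is therefore at most
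$$\tfrac12\,2^{-(2T-1)/2}\le2^{-T}\le\epsilon/4.$$
Inexact draws in Step 3 add at most $\epsilon/4$, and Theorem 2 adds $\epsilon/2$.

**Cost.** The bound on records read follows from (2). The potential of (3) is
$$V_n(v)=\tfrac12\|v\|^2-\sum_in_i\log\{1-\tilde D_i(u_i)/\lambda_i\}.$$
It is convex, nonnegative and zero at the origin.

Put $Y=\sum_in_iw_i\tau_i/\lambda_i$. If $\|v\|_{\hat H}\le r\le1/R$, then $|u_i|\le1$, and (S.7) gives $\tilde D_i(u_i)\le ew_i\tau_ir^2/2$. Since $-\log(1-x)\le9x/8$ on $[0,1/9]$, we obtain $V_n(v)\le r^2(1+2Y)$. Thus Fact C applies in the coordinates $\hat H^{1/2}v$, with $r=\min\{1/R,(1+2Y)^{-1/2}\}$.

Because $w_i\tau_i\le\lambda_i$ and $\sum_iw_i\tau_i\le d$, we have $\mathbb Ee^Y\le e^{2d}$ whatever the current state. Each fixed moment of $Y$ is therefore polynomial in $d$. One evaluation of $V_n$ costs $O(d^2+d\sum_in_i)$, and $\mathbb E(\sum_in_i)^2\le\Lambda^2+\Lambda$. The Cauchy–Schwarz inequality gives the stated expected time. ∎

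## S.4 Proof of Theorem 4

**Assumption 1.** The function $F$ is 1-strongly convex and $(1+NR^2)$-smooth, and its minimizer has norm at most $NR$. The ellipsoid method therefore finds a suitable $\hat\theta$ in time $N\,\mathrm{poly}\{d,\log(NR/\epsilon)\}$, with $O\{\log(NRd/\epsilon)\}$ bits per coordinate.

Let $\hat H$ be $3H/2$ with its entries rounded to multiples of $1/d$. The rounding error has operator norm at most $1/2$. Since $H\succeq I_d$, we have $H\preceq\hat H\preceq2H$.

**The pilot draws.** Apply (S.9) and (S.10) with $B$ replaced by $2d+2\log(6J/\delta)$. This gives an ellipsoid containing all but $\delta/(6J)$ of the mass of $\pi_0$. By (S.7), $U\le1$ when $\|v\|_{\hat H}\le1/(2R)$. Fact C then supplies each draw with polynomially many full-data evaluations. Together with the cost of (4), this proves the time bound.

**Assumption 2.** Except with probability $\delta/3$, the unrounded points can be coupled to equal exact independent draws from $\pi_0$. We argue for exact draws.

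By (S.11), the variable $\min\{h_i(u_i),Km_i\}$ has mean at least $3m_i/4$, and it lies in $[0,Km_i]$. By the Chernoff bound, its average over the draws is below $3m_i/8$ with probability at most
$$\exp\{-3J/(32K)\}\le\delta/(3N).$$
Rounding moves a point by at most $1/R$, so it changes each $h_i$ by a factor of at most $e$. Thus $\hat m_i\ge3m_i/e\ge m_i$ for all $i$, except with probability $\delta/3$.

By (S.9), the average of $U$ over the draws exceeds $2d+2$ with probability at most $e^{-J}\le\delta/3$. Outside this event, (S.8) gives
$$\sum_i\tau_i\hat m_i\le8e\{2d+2R^2(2d+2)\}\le220R^2d.$$

**The scheme.** Take $\delta=1/2$ and fix a successful outcome for each data set. Let the summary be $(\hat\theta,\hat H,v^{(1)},\dots,v^{(J)})$. The bound on the average of $U$ shows that each pilot point has norm $O(\sqrt{Jd})$. Hence the summary has $K\,\mathrm{poly}\{d,R,\log(N/\epsilon)\}$ bits.

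The values $c_i$ and $\lambda_i$ are functions of $z_i$ and the summary. Set $\nu_s(i,z_i)=\lambda_i/\Lambda$. Step 1 of Algorithm 1 consists of watching the arrivals for time $\Lambda$, so $Q=T\Lambda$. Theorem 3 gives the accuracy. ∎

## S.5 Proof of Theorem 5

In (1) we have $t^2=\{2\gamma+o(1)\}\log N$. Theorem 4 therefore gives $\mathcal C\le N^{\alpha+2\sqrt{\alpha\gamma}+o(1)}$. Using uniform rates and waiting until every record has appeared gives $\mathcal C\le N(1+\log N)$.

For the lower bound, take any $\alpha'\in(0,\alpha]$ with $\alpha'+2\sqrt{\alpha'\gamma}<1$. Apply Theorem 1 with
$$R'=\sqrt{2\alpha'\log N},\qquad t=\sqrt{2\log\{c/(2\epsilon)\}},\qquad a=R'+t,\qquad k=\lfloor a\rfloor.$$
Here $a=\Theta(\sqrt{\log N})$. For large $N$ we thus have $Cka^6\le\log^4N\le d$ and $kK(R',t)\le N$. Also $\epsilon=(c/2)e^{-t^2/2}\le cka^{-1}e^{-t^2/2}$.

Since $\mathcal C$ is nondecreasing in $R$, we obtain $\mathcal C\ge N^{\alpha'+2\sqrt{\alpha'\gamma}+o(1)}$. The supremum of this exponent over admissible $\alpha'$ is $\min\{1,\alpha+2\sqrt{\alpha\gamma}\}$. ∎
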